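# Gaussian Approximation and Discrimination of Bounded-Degree Autologistic Fields in Exponentially High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binarized mass spectra can be modeled by autologistic (Ising) distributions, but these models may have far more parameters than there are spectra. We study autologistic distributions with bounded parameters on a known graph with $L$ sites and bounded degree $D$. Suppose that the couplings are at most $\beta$ in absolute value, with $(D-1)\tanh\beta<1$. On small parameter cubes whose size depends on neither $L$ nor $n$, a sample of size $n$ can be converted into a Gaussian observation of the whole parameter vector carrying a fraction $1-\varepsilon$ of its Fisher information. Conversely, the sample can be regenerated from a Gaussian observation carrying $1+\varepsilon$ times this information. Both total variation errors are at most $C_\varepsilon Le^{-c_\varepsilon n}$, so that $n$ of order $\log L$ suffices. Neither the condition on $\beta$ nor the order $\log L$ can be improved uniformly over graphs. For arbitrary fixed $\beta$, conversion to white noise of variance $O(1/n)$ remains possible. As an application, for models with $m$ parameters, $(D-1)\tanh\beta<1$ and $\log L\ll n\ll m$, the minimax accuracy of discrimination at symmetrized Kullback distance $KL$ is $\Phi(\sqrt{n/8}\,KL/\sqrt m)+o(1)$. This proves a precise form of a conjecture of Kong and Azencott.

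**Keywords:** Markov random fields; autologistic distribution; comparison of experiments; Bernoulli factory; Kullback distance; discrimination.

## 1. Introduction

A proteomic mass spectrum can be coded as a binary vector which records the presence or absence of each reference biomarker. Kong and Azencott (2014) fit an autologistic distribution to each of two patient groups, and classify new spectra by the estimated likelihood ratio. Their error analysis rests on the asymptotic normality of pseudo-likelihood estimators for a fixed number of sites. Their data have hundreds or thousands of sites and roughly a hundred spectra per group, and they discard almost all sites before fitting. They also conjecture, on numerical evidence, that discrimination performance is governed by the Kullback distance between the two models divided by the square root of the dimension. Two questions follow. Does Gaussian theory remain valid when the parameters far outnumber the observations? If so, what performance does it predict?

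Local asymptotic normality and efficiency for Gibbs fields have been studied with a fixed number of parameters (Mase, 1984; Janžura, 1997; Mukherjee and others, 2026). Classical results in growing dimension require fewer parameters than observations (Portnoy, 1988; Carter, 2002). High-dimensional central limit theorems allow many more parameters and have been applied to Markov networks (Chernozhukov and others, 2017; Kim and others, 2021). They concern special events such as rectangles, and so do not transfer general decision problems. Reductions in total variation do transfer such problems, and have been constructed entry by entry for independent coordinates (Brennan and others, 2018; Lou and others, 2024).

In this paper we compare, in total variation and in both directions, a sample from an autologistic field with the Gaussian experiment defined by its Fisher information. The graph is known and has bounded degree, and the parameters are bounded. Throughout the tree uniqueness regime, the comparison loses an arbitrarily small fraction of the sample and allows a dimension exponential in the sample size (Proposition 2). To our knowledge no such comparison was available for dependent fields. We show that the uniqueness threshold is its exact limit of validity, and that one direction survives at every temperature in a weaker form. We then derive the exact minimax discrimination performance in the uniqueness regime when $\log L\ll n\ll m$.

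The proofs use the coding sets of Besag (1974) and the Bernoulli factories of Nacu and Peres (2005). They also use rejection sampling with a Poisson number of coins (Beskos and others, 2006; Dughmi and others, 2017), and the recursion of Weitz (2006), whose contraction is known to imply analyticity (Liu and others, 2019). The main new step converts the dependent sample into independent Gaussian variables, and back, while correcting every approximation exactly at a small cost in information.

## 2. Autologistic Distributions and Gaussian Experiments

### 2.1 Autologistic Distributions

Fix an integer $D\ge3$ and numbers $b,\beta>0$. Let $G=(S,E)$ be a known graph on $S=\{1,\dots,L\}$ with degrees at most $D$. Its sites and edges are called cliques, and there are $m=L+|E|$ of them. For $x\in\{-1,1\}^S$ put $U_s(x)=x_s$ and $U_{st}(x)=x_sx_t$. For $\theta\in\mathbb R^m$ define
$$\pi_\theta(x)=\frac{e^{\langle\theta,U(x)\rangle}}{Z(\theta)},\qquad \mu(\theta)=E_\theta U,\qquad I(\theta)=\operatorname{Cov}_\theta U .$$
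The matrix $I(\theta)$ is the Fisher information. Coding by $0$ and $1$ gives the same family after a linear change of parameters. We work on
$$\Theta=\{\theta:\ |\theta_s|\le b,\ |\theta_{st}|\le\beta\},\qquad \Theta(\theta_0,\delta)=\{\theta\in\Theta:\ \|\theta-\theta_0\|_\infty\le\delta\}.$$
Couplings may have either sign, and may vanish. The tree uniqueness condition is
$$(D-1)\tanh\beta<1. \tag{U}$$

Positive constants $C,c$ depend only on $D,b,\beta$ and may change from line to line. Subscripts indicate further dependence. No constant depends on $G$ or $n$.

### 2.2 Comparison of Experiments

Let $\mathcal A_n$ be the experiment of observing $n$ independent configurations from $\pi_\theta$. For a positive semidefinite matrix $M$, let $\mathcal G(M)$ be the experiment of observing $N(M\theta,M)$. When $M$ is invertible this amounts to observing $N(\theta,M^{-1})$. White noise with precision $t$ is $\mathcal W_t=\mathcal G(t\,\mathrm{Id})$.

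Following Le Cam (1964), we say that an experiment $(P_\theta)$ *simulates* $(Q_\theta)$ on a set $A$ with error $\gamma$ if a Markov kernel $K$, not depending on $\theta$, satisfies
$$\sup_{\theta\in A}\mathrm{TV}(KP_\theta,Q_\theta)\le\gamma .$$
Every procedure for the second experiment then gives one for the first. For losses in $[0,1]$, their risks differ by at most $\gamma$ at each $\theta\in A$.

## 3. Gaussian Estimators at Any Temperature

**Proposition 1.** *For all $D,b,\beta$, the experiment $\mathcal A_n$ simulates $\mathcal W_{cn}$ on $\Theta$ with error $CLe^{-cn}$.*

**Proof:** See Appendix B.

Thus a multiple of $\log L$ observations gives a randomized estimator whose $m$ errors are, up to a small total variation distance, independent centered Gaussian variables with known variance. No mixing is assumed and no partition function is computed.

## 4. Comparison with the Fisher Experiment

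### 4.1 Main Result

**Proposition 2.** *Assume* (U) *and let $0<\varepsilon<1$. There is $\delta=\delta(D,b,\beta,\varepsilon)>0$ such that, for every $G$, $n$ and $\theta_0\in\Theta$, the following hold on $\Theta(\theta_0,\delta)$ with error $C_\varepsilon Le^{-c_\varepsilon n}$:*

*(i) $\mathcal A_n$ simulates $\mathcal G\big((1-\varepsilon)nI(\theta_0)\big)$;*

*(ii) $\mathcal G\big((1+\varepsilon)nI(\theta_0)\big)$ simulates $\mathcal A_n$.*

**Proof:** See Appendix D.

The cube does not shrink with $n$, and its Euclidean diameter has order $\sqrt L$. For any decision problem on it with loss in $[0,1]$, the minimax risks $\mathcal R$ satisfy
$$\mathcal R\big(\mathcal G((1+\varepsilon)nI(\theta_0))\big)-\gamma\ \le\ \mathcal R(\mathcal A_n)\ \le\ \mathcal R\big(\mathcal G((1-\varepsilon)nI(\theta_0))\big)+\gamma,$$
where $\gamma=C_\varepsilon Le^{-c_\varepsilon n}$. The same holds for Bayes risks. Gaussian sample size formulas therefore transfer with their leading constants when $n/\log L\to\infty$.

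### 4.2 Removing the Localization

**Proposition 3.** *Assume* (U).

*(i) $\mathcal W_{Cn}$ simulates $\mathcal A_n$ on all of $\Theta$ with error $CLe^{-cn}$.*

*(ii) For $0<\varepsilon<1$ there are randomized statistics $(\hat\theta,\hat I)$ with the following property. For each $\theta\in\Theta$, their law is within $C_\varepsilon Le^{-c_\varepsilon n}$ in total variation of a law under which*
$$(1-\varepsilon)I(\theta)\preceq\hat I\preceq I(\theta)\qquad\text{and}\qquad \hat\theta\mid\hat I\ \sim\ N\big(\theta,(n\hat I)^{-1}\big).$$

**Proof:** See Appendix D.

Part (i) and Proposition 1 place $\mathcal A_n$ between two white noise experiments on the whole parameter set. Part (ii) gives nearly efficient simultaneous inference. For instance, $n(\hat\theta-\theta)^T\hat I(\hat\theta-\theta)$ has the $\chi^2_m$ law up to the stated error, even when $m\gg n$.

### 4.3 Necessity of the Assumptions

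**Proposition 4.**

*(i) If $(D-1)\tanh\beta\ge1$, then for every $\varepsilon\in(0,1)$ neither assertion of Proposition 2 holds with constants independent of $G$. Proposition 3(i) fails as well.*

*(ii) Let $0<\delta\le b$ and let $G$ have no edges. If $L\ge e^{C_\delta n}$, then $\mathcal A_n$ cannot simulate even $\mathcal W_1$ on $\Theta(0,\delta)$ with error below $1/4$.*

*(iii) Suppose the graph is unknown, so that $\theta$ has a coordinate for every pair of sites and its nonzero couplings are only known to form a graph of degree at most $2$. If $n=o(\sqrt L)$, then for every fixed $c>0$, any simulation of $\mathcal W_{cn}$ by $\mathcal A_n$ has error at least $1/2-o(1)$.*

**Proof:** See Appendix E.

The obstruction in (iii) comes from very weak couplings. When nonzero couplings are bounded away from zero, an unknown graph of bounded degree can first be recovered from $O(\log L)$ observations (Bresler, 2015).

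## 5. Kullback Distance and Optimal Discrimination

### 5.1 Exact Performance in the Uniqueness Regime

Let $\pi^\pm=\pi_{\theta^\pm}$. A decision rule receives $n$ training configurations from each model and classifies one new configuration. Its performance is $PERF=(p^++p^-)/2$, where $p^\pm$ is the probability of a correct decision under $\pi^\pm$, averaged over the training data. Put
$$KL=\sum_x(\pi^+(x)-\pi^-(x))\log\frac{\pi^+(x)}{\pi^-(x)},\qquad norKL=\frac{KL}{\sqrt m},$$
and let $\Phi$ be the standard normal distribution function.

**Proposition 5.** *Assume* (U). *Consider any sequence of graphs and sample sizes with $n/\log L\to\infty$ and $m/n\to\infty$.*

*(i) There is a rule of the form $\operatorname{sign}(\langle\hat u,U(x)\rangle+\hat a)$ such that*
$$\sup_{\theta^\pm\in\Theta}\Big|PERF-\Phi\Big(\sqrt{n/8}\ norKL\Big)\Big|\to0 .$$

*(ii) For every fixed $t>0$,*
$$\sup_{\text{rules}}\ \inf\Big\{PERF:\ \theta^\pm\in\Theta,\ \sqrt{n/8}\ norKL\ge t\Big\}\to\Phi(t).$$
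*The limit is unchanged if $\theta^\pm$ are restricted to any known cube of fixed positive radius contained in $\Theta$.*

**Proof:** See Appendix F.

Formulas of this type are classical for Gaussian populations and independent features (see Raudys and Young, 2004; Fan and Fan, 2008). Here the dependence between sites enters only through $KL$ and $m$.

The performance of a minimax rule is thus asymptotically an increasing function of $norKL$ alone. Among candidate pairs of models satisfying the hypotheses, maximizing $norKL$ maximizes that performance up to $o(1)$. This is a precise form of the conjecture in Section 9 of Kong and Azencott (2014). It differs from their formulation in three respects. The distance is between the true models rather than the fitted ones, the normalization counts edges as well as sites, and the rule uses Proposition 3 in place of maximum pseudo-likelihood.

### 5.2 Discrimination at Any Temperature

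**Proposition 6.** *For all $D,b,\beta$ there is a rule of the same form with the following property. If $\theta^\pm\in\Theta$ have Bayes error $\frac12\sum_x\min(\pi^+(x),\pi^-(x))\le e^{-B}$, with $B>0$, then*
$$1-PERF\le 2e^{-B/2}+e^{-cnB^2/m}+\frac C{\sqrt n}+CLe^{-cn}.$$

**Proof:** See Appendix F.

For large $B$, a small fixed error is therefore reached with $O(m/B^2+\log L)$ observations, even when several phases coexist. Learning either distribution in total variation requires order $m$ observations in the worst case (Devroye and others, 2020).

## 6. Conclusion

For autologistic fields with bounded parameters on a known graph of bounded degree, the sample size needed for Gaussian theory is logarithmic in the number of sites. Under tree uniqueness, the approximating experiment has the Fisher precision up to a factor $1\pm\varepsilon$. In that regime it also explains why the normalized Kullback distance predicts discrimination when parameters outnumber observations. The results concern statistical information. Our constants are not optimized, and we make no claim that the conversions are accurate at the sample sizes of current clinical studies.

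# Appendix

A *coin of mean $w$* is a $\pm1$ variable with expectation $w$. Put $\Lambda=b+D\beta$. For $\theta\in\Theta$, each value of a spin has probability at least $p_*=(1+e^{2\Lambda})^{-1}$ given any set of other spins. We use three standard observations.

*Budgets.* A conversion is analysed with unlimited streams of independent inputs, for which its output law is exact. With finite streams, the error is at most the probability that some stream runs out. Errors add when conversions are composed or run side by side. A procedure is *fast* if the number of inputs it reads has an exponential tail, uniformly in the unknown parameter. If this number has mean at most $\tau$, then by Bernstein's inequality $N$ runs read more than $(\tau+\eta)N$ inputs with probability at most $e^{-c_\eta N}$.

*Stacks.* Suppose coins are revealed successively, possibly along with other variables. Each coin is assigned to a stack on the basis of the past, and its conditional mean given the past depends only on that stack. The process can then be realized by drawing from independent stacks of i.i.d. coins. Taking a prescribed number of coins from each stack gives independent coins, with error at most the probability that some stack is too short.

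*Gaussian sufficiency.* Independent Gaussian observations with known variances, whose means are known affine functions of $\theta$, are equivalent to $\mathcal G(M)$, where $M$ is their Fisher information. In particular $\mathcal G(M+M')$ is equivalent to the independent pair $\mathcal G(M)\otimes\mathcal G(M')$, and $\mathcal G(M)$ simulates $\mathcal G(M')$ exactly when $M\succeq M'$.

## A. Exact Conversions between Coins and Gaussian Variables

We use the following theorem of Nacu and Peres (2005, Theorem 2 and the remark after Definition 1). If $0<a<1$ and $g:[-a,a]\to(-1,1)$ is real analytic, a fast procedure turns coins of unknown mean $w\in[-a,a]$ into one coin of mean $g(w)$. It gives fast procedures for two tasks.

* **(A1)** From variables $N(w,1)$ with $|w|\le1/2$, produce a coin of mean $w$. Apply the theorem to their signs, which have mean $2\Phi(w)-1$.
* **(A2)** From coins of mean $\tanh H$ with $|H|\le\Lambda$, produce a coin of mean $H/(2\Lambda)$.

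**Lemma 1.** *Let $h\in[-1,1]$ be unknown.*

*(a) A fast procedure turns coins of mean $h$ into one variable $N(h,1)$.*

*(b) Fix $\Lambda',\eta>0$. For known $H_0\in[-\Lambda',\Lambda']$ put $v=1-\tanh^2H_0$, and call $k$ independent coins of mean $\tanh(H_0+h/\sqrt{kv})$ a batch. If $k\ge k_0(\Lambda',\eta)$, there are fast procedures turning batches into one variable $N(h,1)$, and variables $N(h,1)$ into one batch. Each uses on average at most $1+\eta$ of these inputs and at most $\eta$ additional coins of mean $h$. The tail bounds are uniform in $H_0$.*

**Proof:** For a probability $P$ on $\mathbb R$ write $M_P(h)=\int e^{hx}P(dx)$ and $P_h(dx)=e^{hx}P(dx)/M_P(h)$. Let $\Gamma$ be a measure on $\mathbb R^2$ with second marginal $Q$, such that the first marginal of $e^{|y-x|}\Gamma$ is at most $A\cdot P$ for a number $A$. Then
$$e^{|y-x|}\Gamma(dx,dy)=A\,P(dx)K(x,dy)$$
for a sub-probability kernel $K$.

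In one round, take an input $x\sim P_h$ and draw $y$ from $K(x,\cdot)$, failing with the missing mass. Toss a Poisson number, with mean $2|y-x|$, of coins of mean $h$. Accept $y$ if all of them equal $\operatorname{sign}(y-x)$. This has probability $e^{h(y-x)-|y-x|}$, so the accepted value has sub-probability law
$$\frac{e^{hy}Q(dy)}{A\,M_P(h)} .$$
Repeating until acceptance produces exactly $Q_h$. Each round succeeds with probability $M_Q(h)/(AM_P(h))$. The procedure is fast if this probability is bounded below and the number of coins per round has an exponential tail.

For (a), take $P$ to be the point mass at $0$, $Q=N(0,1)$ and $\Gamma=P\otimes Q$.

For (b), let $P,Q$ be, in either order, $N(0,1)$ and the law at $h=0$ of the standardized sum of a batch. Their tilts are $N(h,1)$ and the law of that same statistic at $h$. A batch is recovered from its sum by a random permutation. Both $P$ and $Q$ have mean $0$, variance $1$ and uniformly sub-Gaussian tails. By the Berry–Esseen theorem, their quantile coupling $\gamma$ satisfies $\gamma(|x-y|>\zeta)\le\zeta$, where $\zeta\to0$ as $k\to\infty$, uniformly in $H_0$.

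Let $Q'$ be the second marginal of $\gamma$ restricted to $\{|x-y|>\zeta\}$. Let $P'\le\frac43P$ be $P$ conditioned on $[-2,2]$. Take
$$\Gamma=\gamma\,1_{\{|x-y|\le\zeta\}}+P'\otimes Q' .$$
By Cauchy–Schwarz, $\int e^{t|y|}dQ'=O(\sqrt\zeta)$ for each fixed $t$. We may therefore take
$$A=e^\zeta+\tfrac43e^2\int e^{|y|}dQ'=1+O(\sqrt\zeta).$$
Both moment generating functions tend to $e^{h^2/2}$ uniformly, so the success probability tends to $1$.

Proposals from the first part of $\Gamma$ have $|y-x|\le\zeta$. Those from the second part have $|x|\le2$, and their $y$-law is bounded by a constant times $e^{|y|}Q'(dy)$. Hence the number of coins per round has mean $O(\sqrt\zeta)$ and a uniformly bounded exponential moment. Wald's identity gives the stated means. ∎

Fix $\theta_0$ and write $u=\theta-\theta_0$. For a real power series $F(u)=\sum_\alpha c_\alpha u^\alpha$ put
$$\|F\|_r=\sum_\alpha|c_\alpha|r^{|\alpha|}.$$
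This norm is submultiplicative, bounds $|F|$ on $\|u\|_\infty\le r$, and satisfies
$$r\sum_j\|\partial_jF\|_r\le\|F\|_{2r}. \tag{1}$$

**Lemma 2.** *Let $\|u\|_\infty\le r/2$. Suppose an algorithm requests finitely many coins, of means $F_1(u),F_2(u),\dots$, choosing each series in view of the past. Assume that in every run*
$$\|F_i\|_r\le1\ \text{ for all } i,\qquad \sum_i r\|\partial_jF_i\|_{2r}\le B\ \text{ for all } j .$$
*Then all requests can be served from $\mathcal W_{CB/r^2}$ with error $Cme^{-cB}$.*

**Proof:** To serve a request $F$, choose $\alpha$ with probability $|c_\alpha|r^{|\alpha|}$. For each $j$ take $\alpha_j$ fresh coins of mean $u_j/r$, and return their product times $\operatorname{sign}c_\alpha$. With the remaining probability return a fair coin. The result has mean $F(u)$.

Since $2^a-1\le a2^{a-1}$ for integers $a\ge0$, we have $E2^{\alpha_j}\le1+r\|\partial_jF\|_{2r}$. By successive conditioning, the total number $T_j$ of coins of type $j$ satisfies $E2^{T_j}\le e^B$. Thus $P(T_j>3B)\le e^{-B}$. By (A1), $3B$ such coins can be made from $CB$ variables $N(u_j/r,1)$ with error $Ce^{-cB}$. These variables, for all $j$ together, are equivalent to $\mathcal W_{CB/r^2}$. ∎

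## B. Gaussian Estimators at Any Temperature

**Proof of Proposition 1:** Color $G$ properly with $D+1$ colors, and divide the sample into $D+1$ groups of nearly equal size. For each configuration in group $i$, reveal the sites of color $i$ last. Put the spin at such a site $s$ into the stack $(s,\omega)$, where $\omega$ is the configuration of its neighbors. Given the past, this spin has mean $\tanh H_{s\omega}$, where
$$H_{s\omega}=\theta_s+\sum_{t\sim s}\theta_{st}\omega_t .$$

Each $\omega$ has probability at least $p_*^D$. Hence all stacks contain at least $cn$ coins, except with probability $CLe^{-cn}$. By (A2) and Lemma 1(a), followed by averaging, they give independent variables $N(H_{s\omega},C/n)$ with error $CLe^{-cn}$.

The functions $1$ and $\omega_t$, $t\sim s$, are orthogonal when summed over $\omega$. The Fisher information of these Gaussian variables is therefore diagonal, with entries at least $n/C$. ∎

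## C. Analytic Dependence of Conditional Means

Assume (U). A *pinning* $\tau$ fixes the spins on some set of sites. For $s$ outside this set, let $w_s(\theta;\tau)$ be the conditional mean of $X_s$. Power series are expanded at an arbitrary $\theta_0\in\Theta$.

**Lemma 3.** *There are $r_0>0$ and numbers $\zeta_R\to0$, depending only on $D,b,\beta$, and functions $w_s^R(\theta;\tau)$, $R\ge1$, with the following properties. The function $w_s^R$ depends only on the pinning and parameters within distance $R$ of $s$, and $|w_s^R|\le\tanh\Lambda$ on $\Theta$. For arbitrary pinnings, which may vary with $s$, and every clique $j$,*
$$\|w_s\|_{4r_0}\le2,\qquad\|w_s^R\|_{4r_0}\le2,\qquad \|w_s-w_s^R\|_{4r_0}\le\zeta_R,$$
$$\sum_s\|\partial_jw_s\|_{2r_0}\le C,\qquad \sum_s\|\partial_j(w_s-w_s^R)\|_{2r_0}\le\zeta_R .$$

**Proof:** We first recall Weitz's recursion. Write $w_s=\tanh H$, and absorb the pinned spins into the external fields. Let $\phi$ be the resulting field at $s$, and let $t_1,t_2,\dots$ be its unpinned neighbors. Replace $s$ by one copy for each $t_i$, and switch these copies from $-1$ to $+1$ one at a time. The ratio of partition functions telescopes and gives
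$$H=\phi+\sum_i\psi(\theta_{st_i},H_i),\qquad \psi(J,H)=\frac12\log\frac{\cosh(H+J)}{\cosh(H-J)} .$$
Here $\tanh H_i$ is the mean of $X_{t_i}$ when $s$ is deleted and the field at $t_l$ is shifted by $+\theta_{st_l}$ for $l<i$ and by $-\theta_{st_l}$ for $l>i$.

Iteration gives a finite tree whose nodes are self-avoiding walks from $s$. Nodes other than the root have at most $D-1$ children. At each node, $\phi$ is a site parameter plus a signed sum of incident couplings not leading to children. Define $H^R$ by setting the values at depth $R$ to zero, and put $w_s^R=\tanh H^R$. Since $|\psi(J,H)|\le|J|$, all values in both recursions lie in $[-\Lambda,\Lambda]$ when $\theta\in\Theta$.

For real arguments, $|\partial_H\psi|\le\tanh|J|$. Choose $q>\tanh\beta$ with $\rho=(D-1)q<1$. Consider pairs of series $(J,H)$ with constant terms in $[-\beta,\beta]\times[-\Lambda,\Lambda]$ and nonconstant parts of norm at most $a$. By Cauchy's estimates, there is $a>0$, independent of the radius $r$, such that on this convex set
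$$\|\partial_H\psi\|_r\le q,\quad \|\partial_J\psi\|_r\le C,\quad \|\tanh H\|_r\le2,\quad\|\tanh'H\|_r\le2 .$$
Integration along segments gives the corresponding Lipschitz bounds.

Choose $r=4r_0\le a$ so small that
$$(D+1)r+(D-1)(Cr+qa/2)\le a/2,\qquad (D+1)r+D(Cr+qa/2)\le a .$$
This is possible because $\rho<1$ and $Dq<2$. By induction from the leaves, in both recursions the nonconstant part has norm at most $a/2$ below the root and at most $a$ at the root. This proves the first two bounds. The two recursions differ by at most $C$ in norm at depth $R$, so the Lipschitz bound gives
$$\|w_s-w_s^R\|_{4r_0}\le C\rho^R .$$

By the chain rule, $\|\partial_jw_s\|_{2r_0}$ and $\|\partial_jw_s^R\|_{2r_0}$ are at most $C\sum_\gamma q^{|\gamma|}$. The sum runs over self-avoiding walks $\gamma$ from $s$ to a site of $j$. At most $C(D-1)^i$ such walks of length $i$ end in $j$, counting all starting sites. Hence the sum over $s$ is at most $C$, and sites at distance at least $i$ from $j$ contribute at most $C\rho^i$. Applying (1) to the nearer sites gives
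$$\sum_s\|\partial_j(w_s-w_s^R)\|_{2r_0}\le C\rho^i+CD^i\rho^R .$$
This tends to zero with $i=\lfloor\sqrt R\rfloor$. ∎

**Lemma 4.** *For $\theta,\theta'\in\Theta$ we have $c\,\mathrm{Id}\preceq I(\theta)\preceq C\,\mathrm{Id}$, and*
$$\|I(\theta)-I(\theta')\|_{op}\le C\|\theta-\theta'\|_\infty,\qquad \sum_{i,j}|I_{ij}(\theta)-I_{ij}(\theta')|\le C\|\theta-\theta'\|_1 .$$
*Along any sequence of graphs, parameters $\theta\in\Theta$ and vectors $v$ with $\|v\|_\infty\to0$ and $v^TI(\theta)v\to\tau^2$, the variable $\langle v,U-\mu(\theta)\rangle$ converges under $\pi_\theta$ to $N(0,\tau^2)$, together with its moment generating function.*

**Proof:** Each $\mu_i$ is a fixed polynomial in at most three conditional means, so $\|\mu_i\|_{4r_0}\le C$. Applying (1) once and twice gives
$$\sum_j|\partial_j\mu_i|\le C,\qquad\sum_{j,l}|\partial_j\partial_l\mu_i|\le C .$$
These derivatives are the symmetric second and third derivatives of $\log Z$. The three upper bounds follow.

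For the lower bound, condition on the spins outside a color class $A$. The spins in $A$ become independent, so
$$v^TI(\theta)v\ge c\sum_{s\in A}E_\theta\Big(v_s+\sum_{t\sim s}v_{st}X_t\Big)^2\ge c\,p_*^D\sum_{s\in A}\Big(v_s^2+\sum_{t\sim s}v_{st}^2\Big).$$
Now average over the $D+1$ colors.

Condition (U) is strict, so these bounds also hold on a slightly larger box. The logarithm of the moment generating function has second derivative $v^TI(\theta+tv)v$ at $t$. This tends to $\tau^2$ uniformly for bounded $t$, which proves the last assertion. ∎

## D. Comparison with the Fisher Experiment

**Proof of Proposition 2:** We choose successively a small $\eta$, a range $R$, a batch size $k$ and a radius $\delta$. Plain $C$ is independent of these choices. An arrow $\to$ denotes simulation on $\Theta(\theta_0,\delta)$ with error $C'Le^{-c'n}$, where $C',c'$ may depend on them. We may assume that $n$ is large in terms of these choices, since otherwise the error bound is trivial. Integer roundings are then absorbed in the factors $1\pm C\eta$.

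Choose $R$ with $\zeta_R\le\eta^2$. Let $w_s$ be the conditional mean of $X_s$ given $X_1,\dots,X_{s-1}$. Its truncation $w_s^R$ depends on these spins only through the pattern $\omega$ on the sites $t<s$ within distance $R$ of $s$. Denote it by $w_{s\omega}(\theta)$.

Let $p_{s\omega}\ge c_R$ be the probability of this pattern under $\theta_0$. Its probability under $\theta$ is a product of at most $C_R$ conditional probabilities. Each is at least $p_*$ and, by Lemma 3, changes by at most $C\delta$ on the cube. For small $\delta$, every pattern therefore occurs between $(1-\eta)np_{s\omega}$ and $(1+\eta)np_{s\omega}$ times, except with probability $C'Le^{-c'n}$.

Let $\mathcal C(\kappa,\lambda)$ be the experiment consisting of $\lambda np_{s\omega}$ coins of mean $\kappa w_{s\omega}(\theta)$ for each $(s,\omega)$, all independent. Put $\kappa_-=1-\eta$ and $\kappa_+=(1-\eta)^{-1}$. We take $\eta$ so small that $\kappa_+\tanh\Lambda\le(1+\tanh\Lambda)/2$.

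*Step 1: from configurations to independent coins, and back.* We claim that
$$\mathcal A_n\otimes\mathcal W_{C\eta n}\to\mathcal C(\kappa_-,1-\eta),\qquad \mathcal C(\kappa_+,1+\eta)\otimes\mathcal W_{C\eta n}\to\mathcal A_n . \tag{2}$$
Put $F_s=(w_s-w_s^R)/\eta$. By Lemma 3, $\|F_s\|_{r_0}\le1$ and $\sum_s\|\partial_jF_s\|_{2r_0}\le\eta$ for every configuration. Lemma 2, with $B=r_0\eta n$, shows that $\mathcal W_{C\eta n}$ can supply a coin of mean $F_s$, or of mean $-(1-\eta)F_s$, at every site of all $n$ configurations.

For the first claim, read each configuration in order. With probability $1-\eta$ put $X_s$ into its stack $(s,\omega)$. Otherwise put in a coin of mean $-(1-\eta)F_s$. Given the past, the stacked coin has mean
$$(1-\eta)w_s-\eta(1-\eta)F_s=\kappa_-w_{s\omega}.$$
This depends only on the stack, and the pattern counts show that the stacks are long enough.

For the second claim, generate each configuration in order. With probability $1-\eta$ let $X_s$ be the next coin of stack $(s,\omega)$. Otherwise let it be a coin of mean $F_s$. Its conditional mean is $w_{s\omega}+\eta F_s=w_s$. With unlimited stacks the configurations are therefore exactly i.i.d. with law $\pi_\theta$. The pattern counts show that the given stacks suffice. This proves (2).

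*Step 2: from coins to linear Gaussian observations, and back.* Fix $\kappa=\kappa_\pm$ and a stack $(s,\omega)$. Put
$$H=\operatorname{artanh}(\kappa w_{s\omega}),\quad H_0=H(\theta_0),\quad v=1-\tanh^2H_0,\quad a=\nabla H(\theta_0),$$
and, restoring the stack indices, define
$$M_\kappa=\sum_{s,\omega}p_{s\omega}\,v_{s\omega}\,a_{s\omega}a_{s\omega}^T .$$
We claim that
$$\begin{aligned}\mathcal C(\kappa_-,1-\eta)\otimes\mathcal W_{\eta n}&\to\mathcal G\big((1-C\eta)nM_{\kappa_-}\big),\\ \mathcal G\big((1+C\eta)nM_{\kappa_+}\big)\otimes\mathcal W_{\eta n}&\to\mathcal C(\kappa_+,1+\eta).\end{aligned} \tag{3}$$

By Lemma 3, $|H_0|\le C$ and $\|H-H_0\|_{r_1}\le1$ for a constant $r_1>0$. Define
$$h=\sqrt{kv}\,(H-H_0),\qquad \ell=\sqrt{kv}\,\langle a,u\rangle,\qquad g=\frac{h-\ell}\eta,\qquad r=\frac{r_1}{4\sqrt k}.$$
The series $h$ has no constant term, and $h-\ell$ has no term of degree below two. Hence
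$$\|h\|_{4r}\le1,\qquad \|g\|_{4r}\le\frac1{\eta\sqrt k}. \tag{4}$$
Take $k\ge\eta^{-2}$ and $\delta\le r/2$, so that $|h|,|g|\le1$. We apply Lemma 1(b) with a tolerance $\eta'\le\eta$ to be chosen. Suppose for now that coins of means $h$ and $g$ are available.

In the first direction the stack contains $N=(1-\eta)np_{s\omega}/k$ batches. They give $(1-3\eta)N$ variables $N(h,1)$. From each, subtract $\eta$ times an independent $N(g,1)$ supplied by Lemma 1(a). The results have law $N(\ell,1+\eta^2)$. Their total Fisher information is at least $(1-C\eta)np_{s\omega}v\,aa^T$.

In the second direction we need $N=(1+\eta)np_{s\omega}/k$ batches. Start with $(1+2\eta)N$ variables $N(\ell,1-\eta^2)$. Their total Fisher information is at most $(1+C\eta)np_{s\omega}v\,aa^T$. Adding $\eta$ times an independent $N(g,1)$ to each gives variables $N(h,1)$, and Lemma 1(b) gives the batches.

In either direction, $C\eta'np_{s\omega}/k$ coins of mean $h$ and $Cnp_{s\omega}/k$ coins of mean $g$ suffice for the stack, with exponentially small error. A parameter $\theta_j$ occurs in the stacks of at most $C_R$ sites, and $\sum_\omega p_{s\omega}=1$. By (1) and (4), Lemma 2 applies to all these coins together with
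$$B=C_R\Big(\eta'+\frac1{\eta\sqrt k}\Big)\frac nk .$$
Since $r^{-2}=16k/r_1^2$, the required white noise precision is at most $C_R(\eta'+1/(\eta\sqrt k))\,n$. Choose $\eta'$ small, and then $k$ large, so that this is at most $\eta n$ and Lemma 1(b) applies. This proves (3).

*Step 3: identification of the information matrix.* The score of one configuration is the sum of martingale differences
$$\sum_s\frac{(X_s-w_s)\nabla w_s}{1-w_s^2}.$$
Thus $I(\theta_0)=E_{\theta_0}[A^TA]$ and $M_\kappa=E_{\theta_0}[A_\kappa^TA_\kappa]$, where the random matrices $A$ and $A_\kappa$ have rows
$$\frac{\nabla w_s}{\sqrt{1-w_s^2}}\qquad\text{and}\qquad\frac{\kappa\nabla w_s^R}{\sqrt{1-\kappa^2(w_s^R)^2}},$$
evaluated at $\theta_0$. By Lemma 3 and (1), the absolute row and column sums of $A$ are at most $C$, and those of $A-A_\kappa$ are at most $C\eta$. The same bounds hold for their operator norms. Therefore
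$$\|M_\kappa-I(\theta_0)\|_{op}\le C\eta . \tag{5}$$

*Step 4: paying for the white noise.* By Proposition 1, the white noise in the first halves of (2) and (3) can be obtained from $C\eta n$ further configurations. Using (5) and $I(\theta_0)\succeq c\,\mathrm{Id}$, we get
$$\mathcal A_{(1+C\eta)n}\to\mathcal G\big((1-C\eta)nI(\theta_0)\big).$$
The second halves of (2) and (3) use Gaussian observations of total precision $(1+C\eta)nM_{\kappa_+}+C\eta n\,\mathrm{Id}$. The same two bounds give
$$\mathcal G\big((1+C\eta)nI(\theta_0)\big)\to\mathcal A_n .$$
Take $\eta$ to be a small multiple of $\varepsilon$, and rescale $n$ in the first relation. ∎

**Proof of Proposition 3:** For (ii), let $\eta$ be a small multiple of $\varepsilon$, and let $\delta$ be given by Proposition 2 with tolerance $\eta$. Shrink $\delta$, using Lemma 4, so that $I$ changes by a factor within $1\pm\eta$ over distance $\delta$.

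Apply Proposition 1 to $\lceil\eta n\rceil$ observations, and round the output to a sufficiently fine finite net of $\Theta$. The resulting $\theta_0$ satisfies $\|\theta_0-\theta\|_\infty\le\delta$, except with probability $C_\varepsilon Le^{-c_\varepsilon n}$. Given $\theta_0$, apply Proposition 2(i) to the remaining $n'$ observations. Call its output $\hat\theta$ and put $\hat I=(1-\eta)(n'/n)I(\theta_0)$.

For (i), split the white noise into two independent halves. Obtain $\theta_0$ from the first. Apply Proposition 2(ii) with $\varepsilon=1/2$ to the second, using $I(\theta_0)\preceq C\,\mathrm{Id}$. ∎

## E. Necessity of the Assumptions

**Proof of Proposition 4(i):** Fix $G$ and let $n\to\infty$. By the central limit theorem, the total variation distance between the laws of $\mathcal A_n$ at $\theta$ and $\theta+v/\sqrt n$ tends to $2\Phi(\frac12\sqrt{v^TI(\theta)v})-1$. In $\mathcal G(nM)$ this distance equals $2\Phi(\frac12\sqrt{v^TMv})-1$.

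Kernels contract total variation. Hence Proposition 2(i) would force $(1-\varepsilon)I(\theta_0)\preceq I(\theta)$, and Proposition 2(ii) would force $I(\theta)\preceq(1+\varepsilon)I(\theta_0)$. These hold at interior points, and by continuity for all $\theta,\theta_0\in\Theta$ within distance $\delta$. Chain either inequality along the segment joining $0$ and $\theta$. Since $I(0)=\mathrm{Id}$, we obtain $I(\theta)\preceq K\,\mathrm{Id}$ on $\Theta$, with $K$ independent of $G$. Proposition 3(i) would give this bound directly.

Now take a $D$-regular graph of girth greater than $2N$, with zero fields and all couplings equal to $\beta$. Griffiths' inequalities give $EX_sX_t\ge(\tanh\beta)^{\operatorname{dist}(s,t)}$. Therefore
$$\frac1L\operatorname{Var}\sum_sX_s\ge\sum_{i=0}^{N-1}\big((D-1)\tanh\beta\big)^i\ge N .$$
Such graphs exist for every $N$, a contradiction. ∎

**Proof of Proposition 4(ii):** Let $k\in\{n+1,n+2\}$ be odd and put $a=\tanh\delta$. Define two priors for $w=\tanh\theta_s$ by giving mass $2^{1-k}\binom ki$ to $ai/k$, for even $i$ and for odd $i$ respectively. Draw the $L$ parameters independently from one of these priors.

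A finite difference of order $k$ annihilates polynomials of degree at most $n$. The two mixture laws of $\mathcal A_n$ are therefore identical. The $k$-th derivative of $\operatorname{artanh}$ is at least $(k-1)!$ on $[0,1)$, so the two prior means of $\theta_s$ differ by at least
$$2^{1-k}(a/k)^k(k-1)!\ge e^{-C_\delta n}.$$
The average of the coordinates of $\mathcal W_1$ has variance at most $(1+\delta^2)/L$ under either mixture. After enlarging $C_\delta$, Chebyshev's inequality shows that these two Gaussian mixtures are at distance at least $1/2$. Any simulation thus has error at least $1/4$. ∎

**Proof of Proposition 4(iii):** Put $K=\lfloor\sqrt L\rfloor-1$ and define $a>0$ by $n^2a^4=\sqrt{n/K}$. Form $K$ disjoint blocks, each with two marked sites $s,s'$ and $K$ other sites. Independently in each block, choose one of the other sites $t$ and a sign $\sigma$ uniformly. Give the block the density
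$$1+\sigma a\,x_t(x_s+x_{s'})$$
with respect to the uniform law. The blocks are independent and all remaining spins are uniform.

This is an autologistic model whose couplings tend to zero and lie on disjoint triangles. Moreover $\theta_{ss'}=\frac14\log(1-4a^2)\le-a^2$. The $\chi^2$ divergence of the mixture law of $\mathcal A_n$ from its law at $\theta=0$ satisfies
$$1+\chi^2\le\Big(1+\frac{\cosh(2na^2)-1}K\Big)^K\to1 .$$

In $\mathcal W_{cn}$, the sum of the $K$ coordinates $ss'$ has variance $K/(cn)$. Its mean is $0$ at $\theta=0$ and at most $-Ka^2$ under every alternative. Since $Kna^4=\sqrt{K/n}\to\infty$, this sum distinguishes the two cases with error tending to zero. The triangle inequality completes the proof. ∎

## F. Discrimination Performance

Write $\Delta=\theta^+-\theta^-$, $\mu^\pm=\mu(\theta^\pm)$ and $I^\pm=I(\theta^\pm)$. Then
$$KL=\langle\Delta,\mu^+-\mu^-\rangle=\int_0^1\Delta^TI(\theta^-+z\Delta)\Delta\,dz . \tag{6}$$
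Under (U), Lemma 4 gives $\|\Delta\|_2^2+\|\mu^+-\mu^-\|_2^2\le C\,KL$.

**Proof of Proposition 5(i):** Hold out $\lceil\sqrt n\rceil$ observations from each class. Apply Proposition 3(ii) to the others, with $\varepsilon\to0$ so slowly that its error tends to zero. Put $\hat u=\hat\theta^+-\hat\theta^-$. Let $-\hat a$ be the midpoint of the two held-out averages of $\langle\hat u,U\rangle$.

Up to a vanishing error, we may condition on $\hat I^\pm$ and assume that $\hat u=\Delta+\xi$. Here $\xi$ is centered Gaussian, with covariance within a factor $1+o(1)$ of
$$n^{-1}\big((I^+)^{-1}+(I^-)^{-1}\big).$$
Put $\sigma^2=2m/n\to\infty$ and $t=KL/(2\sigma)=\sqrt{n/8}\,norKL$. It suffices to treat sequences of pairs along which $t$ converges in $[0,\infty]$. Given $\hat u$, the gap between the class means of the score $\langle\hat u,U\rangle$ is
$$\langle\hat u,\mu^+-\mu^-\rangle=KL+O_P\big(\sqrt{KL/n}\big). \tag{7}$$
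Its class variances are $\hat u^TI^\pm\hat u$. By Chebyshev's inequality, $-\hat a$ differs from the midpoint of the class means by $o_P(1)$ times the larger standard deviation.

If $t\to\infty$, the variances are $O_P(KL+\sigma^2)=o_P(KL^2)$. Then (7) and Chebyshev's inequality give $PERF\to1$.

If $t$ stays bounded, then $\|\Delta\|_2^2=O(\sigma)=o(\sigma^2)$ and $\|\Delta\|_1\le\sqrt m\,\|\Delta\|_2=o(m)$. By Lemma 4,
$$\operatorname{tr}\big(I^\pm(I^\mp)^{-1}\big)=m+O(\|\Delta\|_1)=m+o(m).$$
Thus $\xi^TI^\pm\xi$ has mean $(1+o(1))\sigma^2$ and variance $O(m/n^2)=o(\sigma^4)$. It follows that $\hat u^TI^\pm\hat u=(1+o_P(1))\sigma^2$.

Also $\|\hat u\|_\infty\le C+O_P(\sqrt{\log m/n})=o_P(\sigma)$. Lemma 4, applied to $\hat u/\sigma$, shows that the centered score divided by $\sigma$ is asymptotically standard normal under either class. By (7), each class mean lies on the correct side of the threshold, at signed distance $(t+o_P(1))\sigma$. Hence $PERF=\Phi(t)+o(1)$. ∎

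**Proof of Proposition 5(ii):** Part (i) gives the lower limit. For the upper limit, let $\theta_0$ be the center of the given cube, or $0$ if no cube is prescribed, and put $I_0=I(\theta_0)$. Fix $t'>t$ and $\varepsilon\in(0,1)$. Use the prior
$$\theta^\pm=\theta_0\pm\Delta/2,\qquad \Delta\sim N(0,\nu I_0^{-1}),\qquad \nu=t'\sqrt{8/(nm)} .$$
In probability, $\|\Delta\|_\infty\to0$. By (6) and Lemma 4, $KL=(1+o_P(1))m\nu$, so $\sqrt{n/8}\,norKL\to t'$ in probability. The pair is therefore admissible with probability tending to one.

Put $n'=(1+\varepsilon)n$. By Proposition 2(ii), up to $o(1)$ it suffices to bound the average performance of rules trained on independent $Y^\pm\sim N(\theta^\pm,(n'I_0)^{-1})$. Given these observations, $\Delta=\bar\Delta+\xi$, where $\bar\Delta$ is the posterior mean and $\xi$ is an independent centered Gaussian vector. Marginally,
$$\bar\Delta\sim N\Big(0,\frac{\nu^2}{\nu+2/n'}I_0^{-1}\Big).$$
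Since $n\nu\to0$, we have $\bar\Delta^TI_0\bar\Delta\to\tau^2=4(1+\varepsilon)t'^2$ in probability. Both $\|\bar\Delta\|_\infty$ and $\|\xi\|_\infty$ tend to zero in probability.

By the symmetry of $\xi$, the two predictive laws of the new configuration are $E_\xi\,\pi_{\theta_0+\xi/2\pm\bar\Delta/2}$. Convexity of total variation bounds the average performance by
$$\frac12+\frac12E\,\mathrm{TV}\big(\pi_{\theta_0+\xi/2+\bar\Delta/2},\ \pi_{\theta_0+\xi/2-\bar\Delta/2}\big).$$
By Lemma 4, the log-likelihood ratio of these two laws converges under the second to $N(-\tau^2/2,\tau^2)$. Their total variation distance therefore tends in probability to $2\Phi(\tau/2)-1$. The average performance, and hence the worst performance over admissible pairs, is at most $\Phi(t'\sqrt{1+\varepsilon})+o(1)$. Let $t'\downarrow t$ and $\varepsilon\downarrow0$. ∎

**Proof of Proposition 6:** Apply Proposition 1 to half of each training sample. Up to error $CLe^{-cn}$, this gives $\hat u\sim N(\Delta,(C/n)\mathrm{Id})$. Choose $\hat a$ to minimize the empirical error on the other halves. By the Dvoretzky–Kiefer–Wolfowitz inequality, its expected error exceeds that of any fixed offset by at most $C/\sqrt n$.

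Compare it with the offset $a=\log(Z(\theta^-)/Z(\theta^+))$, for which $f=\langle\Delta,U\rangle+a=\log(\pi^+/\pi^-)$. We have
$$\pi^+(f\le B/2)\le e^{B/2}\sum_x\min(\pi^+(x),\pi^-(x))\le2e^{-B/2},$$
and similarly $\pi^-(f\ge-B/2)\le2e^{-B/2}$. For every $x$, $\|U(x)\|_2^2=m$, so $\langle\hat u-\Delta,U(x)\rangle\sim N(0,Cm/n)$. The probability that it exceeds $B/2$ in the unfavorable direction is at most $e^{-cnB^2/m}$. Adding these bounds proves the result. ∎
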